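# THE PRICE OF FORGETTING: NUISANCE-FREE LATENT STATES WITHOUT SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned latent state should keep the distinctions that have consequences and drop those that have none. Known guarantees for the second task assume that distinct Bellman blocks are well separated. We determine its cost without that assumption.

Suppose merged states must agree within $\eta$ in reward and in next-code law, while two exactly equivalent states may be split with probability at most $\gamma$. Consider $n$ episodes, row coverage $q$, horizon $H$, and $K$ Bellman blocks per stage. For a fixed horizon and action set, the evidence required is

$$nq=\widetilde\Theta\Big(\min\Big\{\frac{K^2}{\eta^2},\ \frac1{\gamma^2\eta^{2H}}\Big\}\Big),$$

up to an additive $\widetilde O(K/\eta^2)$ that disappears for sparse transitions. Each extra stage therefore multiplies the cost by $\eta^{-2}$, until it saturates at $K^2/\eta^2$. One polynomial-time learner attains both branches without knowing $K$. The lower bound holds for every learner, even with known transitions, and a weaker exponential bound holds for stochastic encoders. In particular, a minimum-rate certified code can keep a nuisance long after it has become accurate.

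## 1 INTRODUCTION

Two dashcam frames show the same intersection and differ only in a watermark. Every action has the same consequences in both, but the learner does not know this, and its two estimates differ slightly. If a boundary between latent codes falls between the estimates, the watermark enters the representation. One step earlier, two equivalent frames now predict different next codes. That difference is real, although the learner created it, and it can force a second split.

Anonymous (2027) studies which distinctions survive in coverage-calibrated Bellman quotients (CBQ). This learner merges states that pass reward and next-code tests, and it picks the fewest codes at each stage. It keeps a decisive cue once the evidence resolves the action gap. Its guarantee for removing the watermark is different in kind. It comes from exact recovery of the quotient, which requires resolving the smallest separation $\zeta$ between any two blocks. That number can be arbitrarily small, and it may concern states that the user would gladly merge.

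This leaves a basic question: *if nearly equivalent states may be merged freely, how much evidence does it take to keep exactly equivalent states together?* One might expect the answer to be the cost of estimating the model to the allowed accuracy. It can be much larger.

**Contributions.**

1. **Forgetting without separation.** A polynomial-time learner returns an accurate code that splits no Bellman block, from $\widetilde O(K^2/\eta^2)$ samples per row. For short horizons it protects each equivalent pair with far fewer (Theorem 1).
2. **A matching obstruction.** The quadratic dependence on $K$ and the exponent $2H$ are both necessary (Theorem 2, Corollary 3).
3. **A limit on minimum rate.** CBQ can be accurate from evidence about $2^H$ and still split an equivalent pair until evidence about $4^H$. This happens at a stage with three equally likely states (Corollary 4).
4. **Stochastic encoders.** Soft codes also require evidence exponential in the horizon (Theorem 5).

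## 2 RELATED WORK

**Exact and approximate abstraction.** The Bellman quotient is the bisimulation quotient of Givan et al. (2003). Our accuracy requirement is the approximate homogeneity of Dean et al. (1997); see also Abel et al. (2016). Kiefer & Tang (2021) minimize sampled Markov chains, with proved error bounds and empirical recovery of the true quotient. They also show that errors add along a chain of merges. Spork et al. (2024) document anomalies of approximate bisimulations that are required to be transitive. These works do not bound the data needed to keep bisimilar states together.

**Learning equivalences.** Ortner (2013) aggregates states using confidence intervals. The closest guarantees are exact recovery results under separation (Asadi et al., 2019; Kumar et al., 2025; Anonymous, 2027). Their sample bounds diverge as the separation vanishes. Asadi et al. leave weakening that assumption to future work. We ask only for the half of recovery that removes nuisance, and obtain bounds with no dependence on separation.

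**Borrowed tools.** Random thresholds that give nearby estimates the same output are standard in replicable learning (Impagliazzo et al., 2022; Eaton et al., 2023; Karbasi et al., 2023). There the two estimates come from separate runs. Here they belong to an unknown pair within one run, and the rounding changes what the preceding stage must predict. Our random partition and its harmonic-sum analysis are due to Călinescu et al. (2001). The lower bound uses moment-matched mixtures (Lepski et al., 1999; Cai & Low, 2011), built from the classical fact that Chebyshev nodes and suitably weighted extrema share their low moments.

## 3 WHAT DOES IT MEAN TO FORGET?

**Finite master model.** We use the model of Anonymous (2027), restricted to the behavior support. Stage $t\le H$ has a set $\mathcal U_t$ of at most $S$ atoms, and $\mathcal U_{H+1}$ is a singleton. There are $A$ actions, and rewards lie in $[0,1]$. A *row* $(u,a)$ has mean reward $r_t(u,a)$ and next-atom law $P_t(\cdot\mid u,a)$. The learner sees $n$ independent episodes. Each row is visited with probability at least $q>0$ per episode.

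**Signatures and twins.** A code is a sequence of maps $\phi_t$ on $\mathcal U_t$. The *signature* of $u\in\mathcal U_t$ is

$$x(u)=\big(r_t(u,a),\,p(u,a)\big)_a,\qquad p(u,a)=(\phi_{t+1})_\#P_t(\cdot\mid u,a).$$

The distance $\|x-x'\|$ is the largest reward difference or total variation distance, over all actions.

The Bellman quotient is defined backward by merging atoms with equal signatures. Atoms in one of its blocks are *twins*, written $u\sim v$. Atoms that differ only in Bellman-null nuisance are twins. Let $K$ bound the number of blocks per stage, and let $D\le K$ bound the number of blocks that one row can reach.

**Two requirements.** A code is *$\eta$-faithful* if, at every stage,

$$\phi_t(u)=\phi_t(v)\ \Longrightarrow\ \|x(u)-x(v)\|\le\eta .$$

This is the population version of the CBQ certificate. The *leak* of a learner on a model is

$$\max_t\ \max_{u\sim v}\ \Pr\big[\widehat\phi_t(u)\ne\widehat\phi_t(v)\big].$$

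The identity code is faithful and the constant code has no leak. The difficulty is to achieve both.

**What they provide.** Let $e_t$ be the largest difference in $Q^\star_t(\cdot,a)$ between atoms merged by a faithful code. Coupling their next codes gives $e_t\le(H-t+1)\eta+e_{t+1}$, so $e_t\le H^2\eta$. A faithful code therefore separates action-flipping cues whose gaps exceed $H^2\eta$.

If the leak is at most $\gamma$, then under any fixed occupancy the code agrees with a function of the Bellman block outside expected mass $\gamma$. A watermark probe thus gains at most $\gamma$ in accuracy over what the block itself reveals.

## 4 TWIN-PRESERVING BALL CARVING

Split the episodes into $H$ batches of size $\lfloor n/H\rfloor$, and use batch $t$ only at stage $t$. Let $N$ be half the smallest row count, rounded down. If $N=0$, return the constant code. Otherwise keep two disjoint samples of size $N$ from every row. For $\delta\in(0,1)$, put

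$$\Gamma=\log\frac{10HS^2AN}{\delta},\qquad \sigma=\sqrt{\Gamma/N}.$$

**Algorithm 1.** For $t=H,\dots,1$:

1. Using $\widehat\phi_{t+1}$, form empirical signatures $\widetilde x(u)$ from the first samples and $\widehat x(u)$ from the second. For each center $c\in\mathcal U_t$, set $f(c,u)=\|\widetilde x(c)-\widehat x(u)\|$.
2. Call a radius $\varrho\in[\eta/8,3\eta/8]$ *clear* for $c$ if no value $f(c,u)$ lies in $(\varrho,\varrho+2\sigma]$.
3. If all later stages were clear and every center has a clear radius, call stage $t$ *clear*. Give each center its least clear radius $\varrho_c$.
4. Otherwise, give all centers one common radius, uniform on $[\eta/8,3\eta/8]$.
5. Order the centers uniformly at random. The code of $u$ is the first center with $f(c,u)\le\varrho_c$. An atom in no ball receives its own code.

**Why equal sample sizes matter.** An empirical total variation distance has a bias that grows with the alphabet. Two rows with the same next-code law and the same sample size have the same bias. The guard band in step 2 therefore needs to cover only the fluctuation $\sigma$.

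## 5 GUARANTEES AND MATCHING OBSTRUCTIONS

Throughout, $c_0$ and $C$ denote positive universal constants whose values may change between statements.

### 5.1 Accuracy and forgetting

**Theorem 1 (Separation-free guarantee).** *Let $0<\eta\le1$. Condition on the rows visited by each batch at its own stage, and suppose $N\ge1$. Algorithm 1 runs in polynomial time and satisfies the following.*

*(a) If $\sigma\le\eta/8$, its code is $\eta$-faithful with probability at least $1-\delta$.*

*(b) If $\sigma\le\eta/(24K)$, then with probability at least $1-\delta$ the code is $\eta$-faithful and splits no twins at any stage.*

*(c) If $2\sigma+\sqrt{D/N}\le\eta/16$, its leak is at most $2\sigma\kappa^H$, where $\kappa=40A(1+\log S)/\eta$.*

In case (b) the code is a function of the Bellman block. It has at most $K$ values per stage, although the algorithm never minimizes their number.

### 5.2 Every learner pays the same price

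For $0<\eta\le1/4$, let $b$ be the largest power of two strictly below $1/\eta$. Thus $b\ge1/(2\eta)\ge2$.

**Theorem 2 (Twin obstruction).** *Let $R$ and $M$ be powers of two, and let $d$ be the least power of two with $2^d\ge32M$. Suppose $Rd\le M\le Rb^{H-1}$. There is a family of models with:*

- *common, known transitions and at most $b$ successors per row;*
- *$3R$ equally likely initial atoms and at most $3M$ atoms per stage;*
- *coverage $q=1/(3MA)$,*

*for which the following holds. If*

$$nq\le\frac{M^2}{64\,d^2\eta^2},$$

*then every learner that is $\eta$-faithful with probability at least $0.9$ on each member splits some pair of initial twins, on some member, with probability at least $0.43/R$.*

Consider all models with at most $S$ atoms and $K$ blocks per stage. Let $\mathsf N^\star$ be the infimum of $x\ge1$ such that some learner, whenever $nq\ge x$, is $\eta$-faithful with probability at least $0.9$ and has leak at most $\gamma$.

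**Corollary 3 (The evidence law for forgetting).** *Let $3\le K\le S$, $0<\eta\le1/4$, and $0<\gamma\le1/3$. For every horizon,*

$$\frac{c_0}{\eta^2\log^3K}\min\Big\{K,\ \frac1{\gamma(2\eta)^{H-1}}\Big\}^2\ \le\ \mathsf N^\star\ \le\ \frac{CHK^2}{\eta^2}\log\frac{HSA}{\gamma\eta}.\tag{1}$$

*For fixed $H$ and $A$, and up to powers of $\log(S/(\gamma\eta))$,*

$$\mathsf N^\star=\widetilde\Theta\Big(\min\Big\{\frac{K^2}{\eta^2},\ \frac1{\gamma^2\eta^{2H}}\Big\}\Big)\tag{2}$$

*whenever $K\le\gamma^{-2}\eta^{2-2H}$. For the subclass with at most $1/\eta$ successors per row, (2) holds for every $K$. In the remaining case it holds up to an additive $\widetilde O(K/\eta^2)$.*

Once $H\ge1+\log_2K$, the minimum in (1) equals $K$. Protecting each twin pair with probability $2/3$ then costs as much, up to $H$ and logarithms, as protecting all pairs at once with high probability.

### 5.3 Minimum rate and soft codes do not avoid the price

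**Corollary 4 (CBQ can keep the nuisance).** *Let $A=2$ and $H\ge4$. Run CBQ with zero tolerances, confidence parameter $0.1$, all partitions as candidates, and any tie-breaking order. There is a family of models with three equally likely initial atoms such that, whenever*

$$CH^2\,2^H\le nq\le\frac{4^H}{256H^2},$$

*CBQ is $\frac14$-faithful with probability at least $0.9$ on each member. On some member it nevertheless splits two initial twins with probability at least $0.43$.*

This is consistent with the recovery theorem for CBQ, whose separation condition fails here. It shows that the nuisance conclusion of that theorem needs more than an accurate certificate and minimum rate.

A *stochastic code* assigns each atom a law $\psi_t(u)$ on a finite label set. Its next-code laws are $\sum_wP_t(w\mid u,a)\psi_{t+1}(w)$. Call it $\eta$-faithful if atoms that can emit a common label have signatures within $\eta$. Its leak is the largest value of $\mathbb E\,\mathrm{TV}(\psi_t(u),\psi_t(v))$ over twins. For deterministic codes these are the previous definitions.

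**Theorem 5 (Stochastic encoders).** *Let $H=2k+1$ and $M=b^k$. There are two models with common transitions, at most $3M$ atoms per stage, and $q=1/(3MA)$, for which the following holds. If $nq\le M/(1100\eta^2)$, every learner of stochastic codes that is $\eta$-faithful with probability at least $0.9$ on both has leak at least $0.4$ on one.*

**Proof architecture.** For the upper bound, a leak $\gamma$ at one stage moves twins at the preceding stage about $\gamma$ apart. A random boundary then splits them with probability about $\gamma/\eta$. Clear radii prevent this process from starting.

For the lower bound, a parity argument produces two initial atoms that every faithful code must separate. A third atom is an exact twin of one of them. Randomly rotated polygons hide which one. Appendix A gives complete proofs.

## 6 DISCUSSION AND CONCLUSION

**Where the cost comes from.** The exponential growth is caused by requiring the code to predict its own successor. Suppose we only ask merged atoms to have close values of $Q^\star$. Hoeffding's inequality and backward induction make the plug-in values accurate to $H^2\sigma$, except with probability $\delta/N$. Rounding them on a randomly shifted grid of width $\eta/2$ splits twins with probability at most $4AH^2\sigma/\eta+\delta/N$. Value codes therefore forget at a cost polynomial in $H$, but they need not support a latent transition model.

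**Scope.** The lower bounds are worst-case statements for learners that are not told which atoms are twins. Three gaps remain:

- the additive term for dense models with very large $K$;
- the factor $(CA\log S)^{2H}$ when the horizon grows but the cost has not saturated;
- the exact exponent for stochastic codes.

**Conclusion.** Nuisance can be removed without resolving small differences between blocks. In the worst case, the price is a factor $\eta^{-2}$ per stage, capped at $K^2/\eta^2$.

## A COMPLETE PROOFS

### A.1 Proof of Theorem 1

Under the stated conditioning, the retained samples are independent, and identically distributed within each row. The stage-$t$ samples are independent of $\widehat\phi_{t+1}$. Write $x(u)$ for the true signature relative to $\widehat\phi_{t+1}$.

Fix a representative in every Bellman block. Call an atom *stray* if its learned code differs from that of its representative, and set

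$$\ell(u)=\max_aP_t(\text{stray atoms}\mid u,a).$$

Let $\gamma_t$ be the leak at stage $t$, with $\gamma_{H+1}=0$. Bounding the maximum by a sum gives

$$\mathbb E\,\ell(u)\le A\gamma_{t+1}.\tag{3}$$

**Lemma 6 (One-stage estimates).** *There is an event $\mathcal G_t$ of probability at least $1-\delta/(HN)$, determined by $\widehat\phi_{t+1}$ and the stage-$t$ samples, on which for all $c$, all $u$, and all $v\sim u$:*

$$\|\widetilde x(c)-x(u)\|\le f(c,u)+\sigma,\tag{4}$$

$$|f(c,u)-f(c,v)|\le2\sigma+\ell(u)+\ell(v),\tag{5}$$

$$f(u,u)\le2\sigma+\sqrt{D/N}+2\ell(u).\tag{6}$$

*Proof.* We use the bounded differences inequality (McDiarmid, 1989). If a function of $N$ independent samples changes by at most $1/N$ when one sample changes, it deviates from its mean by more than $\sigma$ with probability at most $2e^{-2N\sigma^2}$.

Condition on $\widehat\phi_{t+1}$, and apply this to:

- both empirical rewards of each row;
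- the distances $\mathrm{TV}(\widetilde p(u,a),p(u,a))$ and $\mathrm{TV}(\widehat p(u,a),p(u,a))$;
- each $g_a(c,u)=\mathrm{TV}(\widetilde p(c,a),\widehat p(u,a))$, conditionally also on all first samples.

There are at most $5S^2A$ such quantities. Let $\mathcal G_t$ be the event that each is within $\sigma$ of its conditional mean. Its complement has probability at most $10S^2Ae^{-2\Gamma}\le\delta/(HN)$.

Let $\bar g_a(c,u)$ be the conditional mean of $g_a(c,u)$. Jensen's inequality gives $\bar g_a(c,u)\ge\mathrm{TV}(\widetilde p(c,a),p(u,a))$. Together with the reward estimates, this proves (4).

Couple each of the $N$ draws from $p(u,a)$ maximally with a draw from $p(v,a)$. The two empirical laws are then at expected distance at most $\mathrm{TV}(p(u,a),p(v,a))$. Hence

$$|\bar g_a(c,u)-\bar g_a(c,v)|\le\mathrm{TV}(p(u,a),p(v,a)).$$

For twins, the code of the next atom's representative has the same law under both rows. That law is within $\ell(u)$ of $p(u,a)$ and within $\ell(v)$ of $p(v,a)$. Twins also have equal mean rewards. This proves (5).

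Finally, let $Z$ be the set of codes of the representatives of the blocks reached by $(u,a)$. Then $|Z|\le D$ and $p(Z^c)\le\ell(u)$. By Cauchy–Schwarz,

$$\mathbb E\,\mathrm{TV}(\widehat p,p)\le\frac12\sum_{z\in Z}\sqrt{p(z)/N}+p(Z^c)\le\frac12\sqrt{D/N}+\ell(u).$$

The same holds for $\widetilde p$, and the triangle inequality gives (6). ∎

**Lemma 7 (Clear stages split no twins).** *Suppose $2\sigma+\sqrt{D/N}\le\eta/8$. On $\mathcal G_t\cap\dots\cap\mathcal G_H$, if stage $t$ is clear, then no twins are split at stages $t,\dots,H$.*

*Proof.* Use backward induction. The later stages are clear, so they have no stray atoms and $\ell\equiv0$. By (6), every atom lies in its own ball.

If $f(c,u)\le\varrho_c$ and $v\sim u$, then (5) gives $f(c,v)\le\varrho_c+2\sigma$. Since the radius is clear, $f(c,v)\le\varrho_c$. Twins therefore lie in the same nonempty collection of balls and receive the same code. ∎

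**Part (a).** The event $\bigcap_t\mathcal G_t$ has probability at least $1-\delta$. On it, (4) shows that two atoms in one ball have signatures within $2(3\eta/8+\sigma)\le\eta$.

**Part (b).** Since $\Gamma\ge1$, we have $2\sigma+\sqrt{D/N}\le3K\sigma\le\eta/8$. Work on $\bigcap_t\mathcal G_t$, and suppose the stages after $t$ are clear. Lemma 7 gives $\ell\equiv0$.

Fix a center $c$. By (5), the values of $f(c,\cdot)$ on one block lie in an interval of length $2\sigma$. That block rules out a set of radii of measure at most $4\sigma$. All blocks together rule out measure at most $4K\sigma<\eta/4$, so $c$ has a clear radius. By induction every stage is clear, and Lemma 7 applies.

**Part (c).** Fix twins $u,v$ at stage $t$. Condition on all data and on the random choices made at later stages. Suppose that $\mathcal G_t\cap\dots\cap\mathcal G_H$ holds and that $\ell(u)\le\eta/32$. If stage $t$ is clear, Lemma 7 keeps the pair together.

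Otherwise the common radius $\varrho$ is uniform. By (6), $u$ lies in its own ball. Put $s=2\sigma+\ell(u)+\ell(v)$, and number the centers so that $m_j=\min\{f(c_j,u),f(c_j,v)\}$ is nondecreasing.

Let $c_j$ be the first center, in the random order, whose ball contains $u$ or $v$. If the pair is split, this ball contains exactly one of them, so $\varrho\in[m_j,m_j+s)$ by (5). The balls of $c_1,\dots,c_{j-1}$ then also meet the pair, so $c_j$ precedes all these centers. The radius and the order are independent. The conditional probability of a split is therefore at most

$$\sum_{j\le S}\frac{4s}{\eta}\cdot\frac1j\le\frac{4s(1+\log S)}\eta .$$

Remove the conditioning, using (3) and Markov's inequality:

$$\gamma_t\le\frac\delta N+\frac{32A\gamma_{t+1}}\eta+\frac{8(1+\log S)}\eta(\sigma+A\gamma_{t+1})\le\kappa(\sigma+\gamma_{t+1}).$$

The last step uses $\delta/N\le\sigma$. Hence $\gamma_t\le\sigma\sum_{i=1}^H\kappa^i\le2\sigma\kappa^H$. ∎

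### A.2 Proof of Theorem 2

In all lower-bound models, the initial atom and the behavior actions are uniform. Transitions ignore the action. A fixed action $a_1$ pays an independent Bernoulli reward with the stated mean, and all other rewards are zero.

**Polygons.** Put $L=M/d$ and $h=\eta/L$. For $0\le g<L$, let $m_g=\frac12-\eta+(2g+1)h$. Write $j\in\mathbb Z_M$ uniquely as $g+Lk$ with $k\in\mathbb Z_d$, and define

$$y_\theta(j)=m_g+h\cos\frac{\pi(2k+\theta)}d,\qquad\theta\in\{0,1\}.$$

For each $g$, these are the horizontal coordinates of two regular $d$-gons that differ by half a step. All values lie in $[\frac12-\eta,\frac12+\eta]\subseteq[\frac14,\frac34]$.

**Transitions.** The hypothesis forces $H\ge2$. Let $M_t=\min\{Rb^{t-1},M\}$, so $M_1=R$ and $M_H=M$. For $t<H$, the atoms are the pairs $(\epsilon,i)\in\{0,1,\star\}\times\mathbb Z_{M_t}$.

The atom $(\epsilon,i)$ moves to $(\epsilon,j)$, where $j$ is uniform among the elements of $\mathbb Z_{M_{t+1}}$ congruent to $i$ modulo $M_t$.

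Stage $H$ has $M$ *hidden* atoms $(\star,j)$. It also has one *reference* atom $[y]$, with mean reward $y$, for each of the $M+1$ distinct values of $y_0$ and $y_1$. For $\epsilon\in\{0,1\}$, the terminal symbol $(\epsilon,j)$ means the atom $[y_\epsilon(j)]$.

Each ratio $M_{t+1}/M_t$ divides $b$, so all transition probabilities are multiples of $1/b$. Every atom has mass at least $1/(3M)$, with equality at the hidden atoms.

**Unknown rewards.** A member of the family is indexed by $\theta\in\{0,1\}$ and $s\in\mathbb Z_d^L$. Let $\tau_s(g+Lk)=g+L(k+s_g)$. The hidden atom $(\star,j)$ has mean reward $y_\theta(\tau_s(j))$.

**Lemma 8 (The hidden twin).** *In member $(\theta,s)$, the initial atoms satisfy $(\star,i)\sim(\theta,i)$ for every $i\in\mathbb Z_R$.*

*Proof.* The permutation $\tau_s$ preserves congruence modulo every divisor $m$ of $M$. If $m\le L$, it adds multiples of $m$. If $m>L$, congruent indices have the same $g$ and receive the same shift. The same is true of its inverse $\tau_{-s}$.

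Thus $\tau_s$ induces a permutation $\tau^t$ of each $\mathbb Z_{M_t}$, and $\tau^{t+1}$ maps the children of $i$ bijectively onto the children of $\tau^t(i)$. At stage $H$, the atoms $(\star,j)$ and $(\theta,\tau_s(j))$ have equal rewards. Backward induction gives $(\star,i)\sim(\theta,\tau^t(i))$ at every stage. Since $R\le L$, the map $\tau^1$ is the identity. ∎

**Lemma 9 (Parity forces a split).** *In every member, every $\eta$-faithful code separates the initial atoms $(0,i)$ and $(1,i)$ for some $i$.*

*Proof.* The distance between two next-code laws is a multiple of $1/b>\eta$. Merged atoms therefore have identical next-code laws. By backward induction, the law of the stage-$H$ code reached from an atom depends only on that atom's code.

Suppose all $R$ pairs are merged. Averaging over $i$ gives, for every terminal label $z$,

$$\#\{j:\phi_H([y_0(j)])=z\}=\#\{j:\phi_H([y_1(j)])=z\}.\tag{7}$$

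Because $d$ is even, $k\mapsto-1-k$ has no fixed point in $\mathbb Z_d$. This reflection preserves $y_1$, so every value of $y_1$ has even multiplicity. The right side of (7) is therefore even.

The reflection $k\mapsto-k$ preserves $y_0$ and fixes only $k=0$ and $k=d/2$. These give the endpoints $m_g\pm h$. Since $m_g+h=m_{g+1}-h$, the only values of $y_0$ with odd multiplicity are $\frac12-\eta$ and $\frac12+\eta$.

By (7), these two atoms share a label. Their rewards differ by $2\eta$, which contradicts faithfulness. ∎

Let $\bar P_\theta$ be the law of the data when $s$ is uniform on $\mathbb Z_d^L$.

**Lemma 10 (The rotation is invisible).** *If $nqh^2\le1/64$, then $\mathrm{TV}(\bar P_0,\bar P_1)\le1/32$.*

*Proof.* Condition on all atoms and actions, whose law is the same in every member. The hidden rewards of different polygons are independent under both mixtures. All other rewards have a common law. It suffices to sum the expected conditional distances $T_g$ over the polygons.

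Fix $g$. Let $Y_1,\dots,Y_{n_g}$ be its hidden rewards under $a_1$, observed at positions $k_1,\dots,k_{n_g}$. Before conditioning, $n_g\sim\mathrm{Bin}(n,dq)$.

Let $Q$ make these rewards independent $\mathrm{Bernoulli}(m_g)$, and put $\xi_i=(Y_i-m_g)/(m_g(1-m_g))$. Under $Q$ the $\xi_i$ are independent and centered, with $\mathbb E\xi_i^2\le16/3$. With $\omega=\pi(2s_g+\theta)/d$, the likelihood ratio relative to $Q$ is

$$\prod_i\big(1+h\cos(\omega+2\pi k_i/d)\,\xi_i\big)=\sum_{J\subseteq[n_g]}h^{|J|}F_J(\omega)\prod_{i\in J}\xi_i .$$

Here $F_J$ is a trigonometric polynomial of degree at most $|J|$, and $|F_J|\le1$.

If $|J|<d$, the average of $F_J$ over any $d$ equally spaced angles is its constant Fourier coefficient. These terms cancel between the two mixtures. The products $\prod_{i\in J}\xi_i$ are orthogonal under $Q$, so Cauchy–Schwarz gives

$$T_g^2\le\sum_{l\ge d}\binom{n_g}l\Big(\frac{16h^2}3\Big)^l.$$

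For $l\ge d$ we have $\mathbb E\binom{n_g}l\le(ndq)^l/l!\le(e\,nq)^l$. Therefore

$$\mathbb E\,T_g^2\le\sum_{l\ge d}(e/12)^l\le\tfrac43\,4^{-d}.$$

Summing over polygons gives $\mathrm{TV}(\bar P_0,\bar P_1)\le2L\,2^{-d}\le M2^{-d}\le1/32$. ∎

**Completing the proof.** The evidence hypothesis of the theorem is exactly $nqh^2\le1/64$. Let $E_\theta$ be the event that the learner separates the initial atoms $(\star,i)$ and $(\theta,i)$ for some $i$. By Lemma 9, faithfulness implies $E_0\cup E_1$. Lemma 10 gives

$$\bar P_0(E_0)+\bar P_1(E_1)\ge\bar P_0(E_0\cup E_1)-\tfrac1{32}\ge0.9-\tfrac1{32}>0.86 .$$

Some member $(\theta,s)$ thus gives $E_\theta$ probability at least $0.43$. By a union bound, one of its $R$ pairs is split with probability at least $0.43/R$. By Lemma 8, that pair consists of twins. ∎

### A.3 Proof of Corollary 3

Theorem 2 needs enough depth to hold one polygon. The next lemma covers the remaining parameters.

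**Lemma 11 (A single chain).** *Let $R\ge1$ be an integer and $\eta\le1/4$. There is a family with $R+1$ initial atoms, one atom at each later stage, and $q=1/((R+1)A)$, for which the following holds. If $nq\le c_0R^2/(\eta^2\log 2R)$, every learner that is $\eta$-faithful with probability at least $0.9$ on each member has leak at least $0.4/R$ on one.*

*Proof.* Put $h=2\eta/R$. In model $P$, give atom $i\in\{0,\dots,R\}$ mean reward $\frac12-\eta+ih$. A faithful code separates the two ends. Hence, for some $i$, the event $E$ that $i-1$ and $i$ are separated has probability $p\ge0.9/R$.

Obtain $Q$ by lowering the mean of atom $i$ by $h$, which makes this pair twins. The family consists of $P$ and these $R$ possible modifications.

Each visit to the changed row contributes a factor $1+h\xi\ge0$ to $W=dP/dQ$, where $\mathbb E_Q\xi=0$ and $|\xi|\le4$. Let $k=2+\log_2R$, so that $kh\le1$. Hoeffding's lemma gives

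$$\mathbb E_Q(1+h\xi)^k\le e^{8k^2h^2}\le1+e^8k^2h^2.$$

Thus $\mathbb E_QW^k\le\exp(e^8nqk^2h^2)$. Hölder's inequality yields

$$Q(E)\ge p^{k/(k-1)}\big(\mathbb E_QW^k\big)^{-1/(k-1)}\ge\frac{0.45}R\exp(-2e^8nqkh^2).$$

Here we used $p^{1/(k-1)}\ge(2R)^{-1/\log_2 2R}=1/2$. A small enough $c_0$ makes the right side at least $0.4/R$. ∎

**Lower bound.** Let $R_0$ be the largest power of two not exceeding $1/(3\gamma)$. Let $M$ be the largest power of two not exceeding $\min\{K/3,R_0b^{H-1}\}$, and define $d$ as in Theorem 2. Then

$$M\ge\tfrac16\min\{K,\gamma^{-1}(2\eta)^{1-H}\},\qquad d=O(\log K).$$

There are two cases.

- If $d\le\min\{M,b^{H-1}\}$, take $R=\max\{1,M/b^{H-1}\}$. Then $R\le R_0$ and $Rd\le M\le Rb^{H-1}$, so Theorem 2 applies.
- Otherwise $M\le R_0\min\{M,b^{H-1}\}<R_0d$. Apply Lemma 11 with $R=\min\{M,R_0\}\ge M/d$.

In both cases the models have at most $K$ atoms per stage and fewer than $1/\eta$ successors per row. The leak is at least $0.4/R_0>\gamma$ whenever

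$$nq\le T:=\frac{c_0M^2}{\eta^2\log^3K}.$$

If $T\ge2$, some integer $n$ has $T/2\le nq\le T$. If $T<2$, use $\mathsf N^\star\ge1$. Either way $\mathsf N^\star\ge T/2$, which proves the lower bounds in (1) and (2).

**Upper bound.** Take $\delta=\gamma/10$ and put $m=\lfloor n/H\rfloor q$. By the multiplicative Chernoff bound, $N\ge\lfloor m/4\rfloor$ except with probability $HSAe^{-m/8}$. This is at most $\delta$ once $m\ge8\log(HSA/\delta)$. The quantity $\sigma$ decreases with $N$.

Theorem 1(b) now gives the upper bound in (1), with total failure probability at most $2\delta\le\min\{0.1,\gamma\}$.

For fixed $H$ and $A$, parts (a) and (c) give faithfulness with probability at least $1-2\delta$, and leak at most $\delta+\gamma/2$, from evidence

$$\widetilde O\big(D/\eta^2+\gamma^{-2}\eta^{-2H}\big).$$

The first term is absorbed whenever $D\le\gamma^{-2}\eta^{2-2H}$. This holds under the stated bound on $K$. It also holds for the sparse subclass, since $D\le1/\eta$ when $H\ge2$ and $D=1$ when $H=1$. In all other cases, use $D\le K$. ∎

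### A.4 Proof of Corollary 4

Apply Theorem 2 with $\eta=1/4$, $b=2$, $R=1$, and $M=2^{H-1}$. For $H\ge4$ we have $d\le\min\{M,4H\}$. The evidence threshold of the theorem is therefore at least $4^H/(256H^2)$.

We use Corollary 29 and Lemma 34 of Anonymous (2027). With zero tolerances and $nq\ge8\Gamma_{\rm dev}$, they show that, with probability at least $1-\delta$, every pair merged by CBQ has true signatures within $4\sqrt{2\Gamma_{\rm dev}/(nq)}$. For the candidate class $\Phi$,

$$\Gamma_{\rm dev}=\max_t|\mathcal U_{t+1}|+\log\frac{8HA|\Phi|\sum_t|\mathcal U_t|}{\delta}.$$

For all partitions, $\log|\Phi|\le3MH\log(3M)$, so $\Gamma_{\rm dev}=O(H^22^H)$. CBQ is thus $\frac14$-faithful with probability at least $0.9$ once $nq\ge512\,\Gamma_{\rm dev}$. Theorem 2 supplies the split. ∎

### A.5 Proof of Theorem 5

**Construction.** For $0\le i\le k$, stage $2i+1$ has reference atoms $w^i_m$ with $0\le m\le b^i$. For $i<k$, the atom $w^i_m$ moves uniformly to one of $b$ atoms $v^i_{j,m}$, with $0\le j<b$. The atom $v^i_{j,m}$ has mean reward $j/b$ and moves to $w^{i+1}_{m+jb^i}$. The terminal atom $w^k_m$ has mean reward $\frac12-\eta+2\eta m/M$.

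Add a disjoint copy of $w^0_0$ and all its descendants, and call its root $\star$. In model $\theta\in\{0,1\}$, the copy of $w^k_m$ has the mean reward of $w^k_{m+\theta}$. By backward induction, the copy of $w^i_m$ is a twin of $w^i_{m+\theta}$. In particular, $\star\sim w^0_\theta$.

Each stage has at most $3M$ atoms. Each atom is reached from one of the three roots with probability at least $1/M$.

**Two roots must have disjoint labels.** Write $u\perp v$ if $\psi(u)$ and $\psi(v)$ have disjoint supports. We claim that a faithful stochastic code satisfies $w^i_0\perp w^i_{b^i}$ for every $i$. For $i=k$, this holds because the rewards differ by $2\eta$.

Assume the claim for $i+1$. By the triangle inequality, some $j<b$ satisfies

$$\mathrm{TV}\big(\psi(w^{i+1}_{jb^i}),\psi(w^{i+1}_{(j+1)b^i})\big)\ge1/b>\eta .$$

These are the next-code laws of $v^i_{j,0}$ and $v^i_{j,b^i}$, so $v^i_{j,0}\perp v^i_{j,b^i}$. For $j'\ne j$, we also have $v^i_{j,0}\perp v^i_{j',b^i}$, because their rewards differ by at least $1/b$.

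The support of $\psi(v^i_{j,0})$ therefore has mass at least $1/b$ under the next-code law of $w^i_0$, and mass zero under that of $w^i_{b^i}$. Faithfulness gives $w^i_0\perp w^i_{b^i}$, which proves the claim.

**Testing.** Let $T_\theta=\mathrm{TV}(\psi(\star),\psi(w^0_\theta))$. For a faithful code, the claim gives $T_0+T_1\ge1$.

The two models differ in $M$ rows. Each has mass $q$, and its two means lie in $[\frac14,\frac34]$ and differ by $2\eta/M$. The divergence between the data laws is therefore at most

$$nMq\cdot\frac{16}3\Big(\frac{2\eta}M\Big)^2\le\frac{64}{3300}<0.02 .$$

By Pinsker's inequality, their total variation distance is at most $0.1$. Consequently

$$\mathbb E_0T_0+\mathbb E_1T_1\ge\mathbb E_0[T_0+T_1]-0.1\ge0.8,$$

and the leak is at least $0.4$ in one of the two models. ∎
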